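# On the Convex Sets that are Faces of the Set of Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which convex sets are, up to affine isomorphism, faces of the set $\mathcal E_{n\times n}$ of correlation matrices. A polytope of dimension $d\ge1$ with $m$ facets is a face if and only if $n\ge\binom{m+1}2-d$. Every nonempty compact spectrahedron is a face for large $n$, and the least $n$ that serves for all those defined by $s\times s$ matrices is $\frac18s^{8/3}+O(s^{7/3})$. We also characterize the ranks and dimensions that occur along a chain of faces. These results extend the theorems of Laurent and Poljak on the dimensions of faces and of polyhedral faces.

*AMS Subject Classification (2020):* 15B48, 52A20, 90C22.

*Keywords and Phrases:* correlation matrix, elliptope, face, polytope, spectrahedron.

## 1 Introduction

The **elliptope** is the set of $n\times n$ correlation matrices,
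$$\mathcal E_{n\times n}:=\{X\in\mathcal S^n\mid X\succeq0,\ x_{11}=\dots=x_{nn}=1\},$$
where $\mathcal S^n$ is the space of real symmetric matrices of order $n$. It is the feasible region of the semidefinite relaxation of max-cut, and its members of rank one are the **cut matrices**. The **rank** of a face is the rank of the matrices in its relative interior. All convex sets in this paper are nonempty, and "isomorphic" means affinely isomorphic. Our starting point is the following pair of theorems of Laurent and Poljak.

THEOREM 1.1 [LP96] *For $r\ge1$ and $d\ge0$, the set $\mathcal E_{n\times n}$ has a face of rank $r$ and dimension $d$ if and only if $r\le\binom{r+1}2-d\le n$.*

THEOREM 1.2 [LP96] *The set $\mathcal E_{n\times n}$ has a polyhedral face of dimension $d$ if and only if $\binom{d+1}2\le n-1$, and this face can be taken to be a simplex. A polyhedral face all of whose vertices are cut matrices is a simplex.*

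Later work showed that the simplex faces are abundant. Tropp [Tr18] proved that random cut matrices, up to a constant times $\sqrt n$ of them, span a simplex face with high probability. Luh [Luh26] reached the exact bound of Theorem 1.2. Bhardwaj and Narayanan [BN26] realized each possible rank of an extreme point by the unique optimum of the max-cut relaxation of a connected unweighted graph. Roshchina and Tunçel [RT23] constructed general spectrahedra with prescribed face dimensions.

Faces of the elliptope correspond to ellipsoid fitting problems [LT94, SCPW12]. Bhardwaj, Chen and Narayanan [BCN26] encode such problems in the optimal faces of exact max-cut relaxations.

The question treated here is which convex sets occur as faces, and for which $n$. In Section 2 we reduce it to a single invariant $\rho(K)$, the least rank of a face isomorphic to $K$. In Section 3 we extend Theorem 1.1 from one face to an arbitrary chain of faces. In Section 4 we list all polyhedral faces of $\mathcal E_{n\times n}$ up to isomorphism: a polytope of dimension $d\ge1$ with $m$ facets occurs exactly when
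$$n\ge\binom{m+1}2-d.$$
The bound of Theorem 1.2 is the case $m=d+1$.

Section 5 contains the main result, which drops the assumption of polyhedrality. Let $K$ be a compact spectrahedron of dimension $d\ge1$ defined by $s\times s$ matrices, and set $c:=\binom{s+1}2-d$. We prove that
$$\rho(K)\le(2cd)^{1/3}+32s,$$
and that, for $d\ge2$, almost every such $K$ attains this bound up to $O(s)$. It follows that $\mathcal E_{n\times n}$ has all compact spectrahedra of size $s$ among its faces for $s$ up to $(8n)^{3/8}+O(n^{1/4})$, and no further.

## 2 Some basic facts

For $Y\in\mathcal S^r$ and $t\in\mathbb R^r$, write $Y[t]:=t^TYt$. For $T\subseteq\mathbb R^r$, set
$$Q(T):=\{Y\in\mathcal S^r\mid Y[t]=0\text{ for all }t\in T\}.$$
If $T$ spans $\mathbb R^r$ and $R_0$ is positive definite, we call
$$K(T,R_0):=\{R\in R_0+Q(T)\mid R\succeq0\}$$
a **model of order $r$**. Its dimension is $\dim Q(T)$.

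We use the fact [LP95] that the smallest face of $\mathcal E_{n\times n}$ containing $X_0$ is
$$F(X_0)=\{X\in\mathcal E_{n\times n}\mid\ker X\supseteq\ker X_0\}.\tag{2.1}$$
The next lemma restates the parametrization of faces due to Li and Tam [LT94].

LEMMA 2.2 *(i) A face of rank $r$ of $\mathcal E_{n\times n}$ is isomorphic to a model $K(T,I)$ of order $r$ with $|T|\le n$.*

*(ii) Consider a model of order $r$ and dimension $d$, and set $g:=\binom{r+1}2-d$. It is isomorphic to a model $K(T',I)$ of order $r$ in which $T'$ consists of $g$ unit vectors. It is also isomorphic to a face of $\mathcal E_{n\times n}$ for every $n\ge g$.*

*All these isomorphisms preserve the ranks of matrices.*

PROOF. Let $v_1,\dots,v_n$ be unit vectors spanning $\mathbb R^r$, let $Z$ be the matrix with these columns, and let $X_0:=Z^TZ$. A symmetric matrix whose kernel contains $\ker X_0=\ker Z$ has the form $Z^TRZ$ for a unique $R\in\mathcal S^r$. By (2.1), the map $R\mapsto Z^TRZ$ is a rank-preserving isomorphism from $K(\{v_1,\dots,v_n\},I)$ onto $F(X_0)$. Every face of rank $r$ arises in this way, which gives (i).

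For (ii), replace each $t\in T$ by $R_0^{1/2}t$ and each $R$ by $R_0^{-1/2}RR_0^{-1/2}$, so that $R_0=I$. The matrices $tt^T$ ($t\in T$) span a space of dimension $g$. Choose $g$ vectors of $T$ giving a basis of it, and normalize them to obtain $T'$. Then $Q(T')=Q(T)$. If $a$ is orthogonal to $T'$, then $aa^T\in Q(T)$, so $a=0$. Thus $T'$ spans $\mathbb R^r$. Now repeat one vector of $T'$ until there are $n$, and apply the first paragraph. □

For a convex set $K$, let $\rho(K)$ be the least order of a model isomorphic to $K$, with $\rho(K)=\infty$ if there is none.

PROPOSITION 2.3 *A convex set $K$ of dimension $d$ is isomorphic to a face of rank $r$ of $\mathcal E_{n\times n}$ if and only if $r\ge\rho(K)$ and $n\ge\binom{r+1}2-d$. In particular, it is isomorphic to some face of $\mathcal E_{n\times n}$ if and only if*
$$n\ge\binom{\rho(K)+1}2-d.$$

PROOF. Necessity follows from Lemma 2.2 (i), since $Q(T)$ has codimension at most $|T|$. By Lemma 2.2 (ii), it remains to show that the order of a model $K(T,R_0)$ can be raised by one. Let $T^+$ consist of $(0,1)$ and of the vectors $(t,0)$ and $(t,1)$ for $t\in T$. As $T$ spans, $Q(T^+)=\{Y\oplus0\mid Y\in Q(T)\}$. Hence $K(T^+,R_0\oplus1)$ is isomorphic to $K(T,R_0)$. □

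## 3 Chains of faces of $\mathcal E_{n\times n}$

The following result describes how faces of different ranks and dimensions can be nested. Its case $\ell=1$ is Theorem 1.1.

THEOREM 3.1 *Let $r_j\ge1$ and $d_j\ge0$ be integers for $1\le j\le\ell$, and set $g_j:=\binom{r_j+1}2-d_j$. The following are equivalent.*

*(i) There are faces $F_1\subsetneq\dots\subsetneq F_\ell$ of $\mathcal E_{n\times n}$ such that $F_j$ has rank $r_j$ and dimension $d_j$.*

*(ii) $r_1<\dots<r_\ell$, $\ d_1<\dots<d_\ell$, $\ g_1\le\dots\le g_\ell\le n$, and $r_j\le g_j$ for all $j$.*

PROOF. $(i)\Rightarrow(ii)$ Let $U_j$ be the range of a matrix $Z^TZ$ in the relative interior of $F_j$, where $Z$ has $r_j$ rows. By (2.1), $U_1\subsetneq\dots\subsetneq U_\ell$. So the ranks increase strictly, as do the dimensions of any nested faces.

The map sending $R\in\mathcal S^{r_j}$ to the diagonal of $Z^TRZ$ has a kernel of dimension $d_j$. Its image is spanned by the entrywise products of pairs of vectors of $U_j$. This span therefore has dimension $g_j$, whence $g_j\le g_{j+1}$. The other inequalities come from Theorem 1.1.

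$(ii)\Rightarrow(i)$ By Lemma 2.2 (ii), it suffices to find a model that is the last member of a chain of its own faces with the given ranks and dimensions. We use induction on $\ell$, starting from Theorem 1.1. Write $(r,d,g)$ and $(r',d',g')$ for the parameters of index $\ell-1$ and $\ell$, and set $k:=r'-r$. We may take the model for $\ell-1$ to be $K(T,I)$, where $T=\{u_1,\dots,u_g\}$ consists of unit vectors and $u_1,\dots,u_r$ is a basis of $\mathbb R^r$. Set
$$T^*:=\{(u,t)\mid u\in T,\ t\in\mathbb R^k,\ \|t\|=1\}.$$

Suppose that $A[u]+2u^TBt+C[t]=0$ on $T^*$. Changing $t$ to $-t$ gives $B=0$. Then $C[t]$ is constant on the unit sphere, so $C=-\gamma I$ and $A-\gamma I\in Q(T)$ for some $\gamma$. The converse is clear, so $\dim Q(T^*)=d+1\le d'$.

Let $m:=\max(g,r')$, so that $m\le g'$, and put $u_i:=u_1$ for $g<i\le m$. We choose $v_i=(u_i,t_i)\in T^*$ for $i\le m$ so that $v_1,\dots,v_{r'}$ are independent. The first $r$ are independent for any choice. For $r<i\le r'$, the span of $v_1,\dots,v_{i-1}$ is a proper subspace that projects onto $\mathbb R^r$. It does not contain $0\times\mathbb R^k$, so it misses one of $(u_i,\pm t)$ for some unit vector $t$. Take that vector as $v_i$.

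We have $\dim Q(\{v_1,\dots,v_m\})\ge\binom{r'+1}2-m\ge d'$. Adding a vector of $T^*$ lowers this dimension by at most one. Hence there is a set $T'$ with $\{v_1,\dots,v_m\}\subseteq T'\subseteq T^*$ and $\dim Q(T')=d'$. The model
$$K(T',\tfrac12I)=\{R\succeq0\mid R[v]=1\text{ for all }v\in T'\}$$
has order $r'$ and dimension $d'$. Its members whose last $k$ diagonal entries vanish form the face $\{A\oplus0\mid A\in K(T,I)\}$. This extends the chain. □

## 4 The polytopes that are faces of $\mathcal E_{n\times n}$

A linear matrix inequality defining a polytope with $m$ facets has size at least $m$ [Ra98, BRS15]. We recall below the degree argument for this, as used in [SPW15]. We then show that size $m$ is always attained by a face of an elliptope.

THEOREM 4.1 *Let $P$ be a polytope of dimension $d\ge1$ with $m$ facets. Then $\rho(P)=m$. Hence $P$ is isomorphic to a face of $\mathcal E_{n\times n}$ if and only if $n\ge\binom{m+1}2-d$. In any such face, a matrix of rank $k$ lies on all but at most $k$ facets.*

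PROOF. Let $K(T,I)$ be a model of order $r$ isomorphic to $P$. Choose coordinates in which
$$P=\{x\in\mathbb R^d\mid I+Y(x)\succeq0\}=\{x\in\mathbb R^d\mid1+a_j^Tx\ge0,\ 1\le j\le m\},$$
with $Y$ linear. The determinant of $I+Y(x)$ vanishes on every facet. So $\det(x_0I+Y(x))$ is divisible by $\prod_j(x_0+a_j^Tx)$, and $r\ge m$. Moreover, the $m$ numbers $1+a_j^Tx$ occur, with multiplicity, among the eigenvalues of $I+Y(x)$. This proves the last assertion.

Conversely, write $P=\{x\mid1+a_j^Tx\ge0,\ 1\le j\le m\}$ and set
$$T:=\Big\{t\in\mathbb R^m\ \Big|\ \sum_jt_j^2a_j=0\Big\},\qquad \Lambda:=\Big\{y\in\mathbb R^m\ \Big|\ \sum_jy_ja_j=0\Big\}.$$
Since $P$ is bounded, $\Lambda$ contains a vector $y$ with all entries positive, and so it is spanned by such vectors. For each of them, $T$ contains $t_\epsilon:=(\epsilon_j\sqrt{y_j})_j$ for all $\epsilon\in\{-1,1\}^m$. In particular, $T$ spans $\mathbb R^m$.

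Let $Y\in Q(T)$. For $i\ne j$, averaging $\epsilon_i\epsilon_jY[t_\epsilon]=0$ over $\epsilon$ gives $Y_{ij}=0$. The diagonal of $Y$ is then orthogonal to $\Lambda$, so $Y=\operatorname{diag}(a_1^Tx,\dots,a_m^Tx)$ for some $x$. This $x$ is unique because $P$ is bounded. All these diagonal matrices belong to $Q(T)$, so $K(T,I)$ is isomorphic to $P$. Proposition 2.3 completes the proof. □

For $k=1$, the last assertion says that a cut matrix in a polyhedral face is the apex of a pyramid. This refines the last statement of Theorem 1.2, since a polytope in which every vertex is an apex is a simplex.

COROLLARY 4.2 *Let $k_n$ be the largest integer with $\binom{k_n+1}2\le n-1$. Up to isomorphism, the polyhedral faces of $\mathcal E_{n\times n}$ of positive dimension are the polytopes with at most $k_n$ facets, together with the polytopes with $k_n+1$ facets and dimension at least $\binom{k_n+2}2-n$.*

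PROOF. Apply Theorem 4.1. If $m\ge k_n+2$, then $d\le m-1$ gives $\binom{m+1}2-d\ge\binom m2+1>n$. □

EXAMPLE 4.3 Triangles first occur for $n=4$, quadrilaterals for $n=8$, pentagons for $n=13$, and the $3$-cube for $n=18$. To obtain a square, take the eight vectors
$$\tfrac1{\sqrt2}(1,\pm1,0,0),\qquad\tfrac1{\sqrt2}(0,0,1,\pm1),\qquad\tfrac12(1,\pm1,1,\pm1).$$
The equations $R[v]=1$ force $R=\operatorname{diag}(1+x,1-x,1+y,1-y)$. So the Gram matrix of these vectors is the center of a square face of $\mathcal E_{8\times8}$. □

## 5 Spectrahedra as faces of $\mathcal E_{n\times n}$

A **spectrahedron of size $s$ and dimension $d$** is a set
$$K_A:=\{x\in\mathbb R^d\mid I+A(x)\succeq0\},\qquad A(x):=\sum_{i=1}^dx_iA_i,\quad A_i\in\mathcal S^s.$$
Every nonempty set defined by a linear matrix inequality of size at most $s$ is isomorphic to one of this form. Indeed, one passes to the affine hull, removes the common kernel [RG95], normalizes, and pads the $A_i$ with zeros.

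The set $K_A$ is compact exactly when $A(x)\succeq0$ implies $x=0$. This forces $d<\binom{s+1}2$. It holds, for instance, when the $A_i$ are linearly independent and have trace zero.

THEOREM 5.1 *Let $1\le d<\binom{s+1}2$ and $c:=\binom{s+1}2-d$.*

*(i) Every compact spectrahedron $K$ of size $s$ and dimension $d$ satisfies*
$$\rho(K)\le(2cd)^{1/3}+32s.$$

*(ii) If $d\ge2$, then for Lebesgue almost every tuple $(A_1,\dots,A_d)$ of matrices of trace zero in $\mathcal S^s$, the set $K_A$ is compact and*
$$\rho(K_A)\ge\max\big(s,\ (2cd)^{1/3}-2s^{2/3}\big).$$

The plan follows that of Shannon [Sh49] and Lupanov [Lup58] for switching circuits, where a counting bound is matched by a construction that wastes almost nothing. Here a subspace of dimension $d$ and codimension $c$ has $cd$ parameters. A model of order $r$ is given by about $r^2/2$ vectors with $r$ coordinates each. To reach $r^3/2\approx cd$, nearly all these coordinates must carry independent information.

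### 5.1 The upper bound

LEMMA 5.2 *Let $c,d\ge1$ with $c+d\le s^2$, and let $L\subseteq\mathbb R^{c+d}$ be a subspace of dimension $d$. Then there exist $r\le(2cd)^{1/3}+30s$, a set $T\subseteq\mathbb R^r$ containing the coordinate vectors, and $z_1,\dots,z_{c+d}\in\mathbb R^r$ such that*
$$Y\mapsto(Y[z_1],\dots,Y[z_{c+d}])$$
*is a bijection from $Q(T)$ onto $L$.*

PROOF. After a permutation of the coordinates, $L=\{(Mx,x)\mid x\in\mathbb R^d\}$ for some $c\times d$ matrix $M$. The matrices in $Q(T)$ will be supported on the edges of a graph $G$. Some edges will hold copies of the entries of $x$. The others will hold, to first order and up to a common factor, partial sums of the entries of $Mx$.

*The parameters.* Set $\tau:=(2cd)^{1/3}$, and note that $s\ge2$ and $\tau\le s^{4/3}$. Let $b=2h+1\ge3$ be the least odd integer with $(b-2)s\ge\tau$. Set
$$q:=\Big\lceil\frac d{h(b-2)s}\Big\rceil,\qquad p:=hq,\qquad a:=q\lceil s/q\rceil.$$

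CLAIM 5.3 *We have $p(b-2)a\ge d$, $\ ba^2/q\ge c$, and $ba+bp+2s\le\tau+30s$.*

PROOF. The first inequality follows from $a\ge s$. For the second, $2cd\le(b-2)^3s^3$ gives
$$cq\le\frac{cd}{h(b-2)s}+c\le\frac{(b-2)^2s^2}{2h}+s^2\le bs^2\le ba^2.$$
For the third, $b\le\tau/s+4\le s^{1/3}+4$, so $bh\le b^2/2\le s^{2/3}+16\le9s$. Hence
$$bp\le\frac{bd}{(b-2)s}+bh\le12s,\qquad ba\le bs+bq\le\tau+16s.\qquad\square$$

*The graph.* It is built in three steps. Let $J:=\{1,\dots,h\}\times\{1,\dots,q\}$, so that $|J|=p$.

First take a set $C$ of $ba$ vertices, divided into blocks
$$B_\alpha:=\{(\alpha,\sigma,\gamma)\mid1\le\sigma\le a/q,\ 1\le\gamma\le q\},\qquad\alpha\in\mathbb Z/b\mathbb Z.$$
For $k\in B_\alpha$ and $1\le\sigma\le a/q$, consider the star with center $k$ and leaves $(\alpha+i,\sigma,\gamma)$, indexed by $(i,\gamma)\in J$. These $ba^2/q$ stars are edge-disjoint. Indeed, since $b=2h+1$, an edge determines which of its ends is the center, and the other end determines $\sigma$. By Claim 5.3 we can keep $c$ of the stars. Their edges are the only edges of $G$ inside $C$. The $m$-th star has center $k_m\in B_{\alpha_m}$ and leaves $l_{mj}$ ($j\in J$).

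Next, using Claim 5.3, partition $\{1,\dots,d\}$ into possibly empty sets $\Delta_j$ ($j\in J$) of size at most $(b-2)a$. For each $\alpha$ and each $j=(i,\gamma)\in J$, add a new vertex $\pi_{\alpha j}$ and choose an injection
$$\varphi_{\alpha j}:\Delta_j\to C\setminus(B_\alpha\cup B_{\alpha+i}).$$
For $\delta\in\Delta_j$, join $\pi_{\alpha j}$ to $\varphi_{\alpha j}(\delta)$ by an edge with **label** $\delta$. The two blocks are excluded so that
$$\pi_{\alpha_mj}\text{ is adjacent to neither }k_m\text{ nor }l_{mj}.\tag{5.4}$$

Finally, add a disjoint bipartite graph with $2s$ vertices and $d$ edges $u_\delta v_\delta$ ($1\le\delta\le d$). The graph $G$ has $r:=ba+bp+2s\le\tau+30s$ vertices. They index the coordinate vectors $e_v$ of $\mathbb R^r$.

*The vectors.* For a $c\times d$ matrix $W=(w_{m\delta})$, let $T(W)$ consist of:

(a) $e_v$ for each vertex $v$, and $e_u+e_v$ for each pair of distinct nonadjacent vertices;

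(b) $e_\pi+e_k+e_{u_\delta}-e_{v_\delta}$ for each edge $\pi k$ with label $\delta$;

(c) for $1\le m\le c$ and $j\in J$, the vector
$$t_{mj}:=e_{k_m}+e_{l_{mj}}+e_{\pi_{\alpha_mj}}+\sum_{\delta\in\Delta_j}w_{m\delta}\,e_{\varphi_{\alpha_mj}(\delta)}.$$

The form $Y[\cdot]$ vanishes on (a) exactly when $Y$ has zero diagonal and is supported on the edges of $G$. It then vanishes on (b) exactly when every edge with label $\delta$ carries the entry $x_\delta:=Y_{u_\delta v_\delta}$. Such matrices are freely parametrized by $x\in\mathbb R^d$ and by the vector $y\in\mathbb R^{cp}$ of entries $y_{mj}:=Y_{k_ml_{mj}}$.

Define a $cp\times d$ matrix $H(W)$, linear in $W$, by
$$(H(W)x)_{mj}:=\sum_{\delta\in\Delta_j}w_{m\delta}x_\delta.$$
We expand $\frac12Y[t_{mj}]$ as a sum over pairs of vertices. The pair $k_ml_{mj}$ contributes $y_{mj}$. By (5.4), the pairs containing $\pi_{\alpha_mj}$ contribute $(H(W)x)_{mj}$. Each remaining pair lies in $C$. It contributes either zero or an entry of $y$ multiplied by one or two entries of $W$. So the conditions from (c) read
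$$(I+E(W))\,y=-H(W)x,\tag{5.5}$$
where the matrix $E(W)$ is polynomial in $W$ and $E(0)=0$. For $W$ near $0$, this system determines $y$ from $x$. Hence $Y\mapsto x$ is a bijection from $Q(T(W))$ onto $\mathbb R^d$.

*The choice of $W$.* For $\eta>0$, set $\tilde z_m:=e_{k_m}-\eta\sum_je_{l_{mj}}$. Define linear maps $S$ and $\Gamma$, independent of $W$ and $\eta$, by
$$(Sy)_m:=\sum_jy_{mj},\qquad(\Gamma y)_m:=\frac12\sum_{j\ne j'}Y_{l_{mj}l_{mj'}}.$$
Each term of the second sum is zero or an entry of $y$. We have $Y[\tilde z_m]=-2\eta((S-\eta\Gamma)y)_m$. By (5.5), for $W$ near $0$ and $Y\in Q(T(W))$,
$$Y[\tilde z_m]=2\eta\,(\Phi(W)x)_m,\qquad\Phi(W):=(S-\eta\Gamma)(I+E(W))^{-1}H(W).$$

The map $\Phi$ is smooth near $0$, takes values in the $c\times d$ matrices, and satisfies $\Phi(0)=0$. Since the $\Delta_j$ form a partition, $SH(W)=W$. So the derivative of $\Phi$ at $0$ is
$$W\mapsto W-\eta\,\Gamma H(W).$$
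Fix $\eta>0$ so small that this derivative is invertible. By the inverse function theorem, for small $\varepsilon>0$ there is a $W$ with $I+E(W)$ invertible and $\Phi(W)=\varepsilon M$. Take $T:=T(W)$ and
$$z_m:=\frac{\tilde z_m}{\sqrt{2\eta\varepsilon}}\quad(1\le m\le c),\qquad z_{c+\delta}:=\frac{e_{u_\delta}+e_{v_\delta}}{\sqrt2}\quad(1\le\delta\le d).$$
Then $(Y[z_i])_i=(Mx,x)$ for all $Y\in Q(T)$, as required. □

PROOF OF THEOREM 5.1 (i). Let $K=K_A$. The $A_i$ are independent because $K$ is compact. Apply Lemma 5.2 to the subspace
$$L:=\{(-A(x)_{ij})_{i\le j}\mid x\in\mathbb R^d\}.$$
We obtain $T\subseteq\mathbb R^r$, vectors $z_{ij}$, and a linear bijection $x\mapsto Y(x)$ from $\mathbb R^d$ onto $Q(T)$ with $Y(x)[z_{ij}]=-A(x)_{ij}$. Each $Y(x)$ has zero diagonal.

Denote the coordinate vectors of the three summands of $\mathbb R^s\oplus\mathbb R^s\oplus\mathbb R^r$ by $f_i$, $f_{i'}$ and $e_k$. Let $\hat T$ consist of $T$, placed in the third summand, and of the vectors
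$$f_i\pm f_{i'},\qquad f_i\pm f_{i'}+e_k,\qquad f_i+z_{ii},\qquad f_i\pm f_{i'}+f_j\pm f_{j'}+\sqrt2\,z_{ij}\quad(i<j),$$
for all indices and all choices of signs. The set $\hat T$ spans the whole space. Let $D(x)$ be the diagonal part of $A(x)$. We claim that
$$Q(\hat T)=\{A(x)\oplus(-D(x))\oplus Y(x)\mid x\in\mathbb R^d\}.\tag{5.6}$$

Substitution shows that these matrices lie in $Q(\hat T)$. Conversely, let $U\in Q(\hat T)$. Its third diagonal block is $Y(x)$ for some $x$. The first family of vectors gives $U_{ii'}=0$ and $U_{i'i'}=-U_{ii}$. The second then gives $U_{ik}=U_{i'k}=0$, and the third gives $U_{ii}=A(x)_{ii}$. The fourth gives
$$U_{ij}+\epsilon U_{i'j}+\epsilon'U_{ij'}+\epsilon\epsilon'U_{i'j'}=A(x)_{ij}\qquad\text{for all }\epsilon,\epsilon'\in\{-1,1\}.$$
So $U_{ij}=A(x)_{ij}$ and the other three entries vanish. This proves (5.6).

As $K$ is compact, there is $\lambda>0$ such that $\lambda I-D(x)\succeq0$ and $\lambda I+Y(x)\succeq0$ for all $x\in K$. By (5.6), the model $K(\hat T,\,I_s\oplus\lambda I_{s+r})$ is isomorphic to $K$. Its order is $r+2s\le(2cd)^{1/3}+32s$. □

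### 5.2 The lower bound

We count parameters, as is done for extended formulations of generic polygons in [FRT12]. For this we need to know that $K_A$ nearly determines the tuple $A$. Let $2\le d<N:=\binom{s+1}2$. Call a tuple $(A_1,\dots,A_d)$ of matrices of trace zero **good** if:

(G1) the $A_i$ are linearly independent;

(G2) $\det(x_0I+x_1A_1+x_2A_2)$ is irreducible over $\mathbb C$;

(G3) the matrices $(x_1A_1+x_2A_2)^k$, for $x_1,x_2\in\mathbb R$ and $k\ge0$, span $\mathcal S^s$.

That (G2) and (G3) hold generically belongs to the classical theory of symmetric determinantal representations of plane curves [Di02]. We give a direct proof.

LEMMA 5.7 *The good tuples form a nonempty Zariski open subset of the tuples of trace zero.*

PROOF. Each condition is Zariski open. For (G2), the reducible forms of degree $s$ form a closed set. For (G3), the exponents $k<s$ suffice, so this is a rank condition on finitely many coefficient matrices. It remains to satisfy each condition separately, which is clear for (G1). Adding multiples of $I$ to $A_1$ and $A_2$ affects neither (G2) nor (G3), so we may ignore traces. Take $A_1=\operatorname{diag}(\lambda_1,\dots,\lambda_s)$ with distinct $\lambda_i$.

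For (G2), let $A_2$ be the all ones matrix. The determinant equals
$$\prod_i(x_0+\lambda_ix_1)+x_2\sum_i\prod_{j\ne i}(x_0+\lambda_jx_1).$$
It has degree one in $x_2$ with coprime coefficients, so it is irreducible.

For (G3), let $A_2$ be the adjacency matrix of the path $1,\dots,s$. For a polynomial $f$, the coefficient of $t^k$ in $f(A_1+tA_2)$ belongs to the span in (G3). Its $(i,j)$ entry is zero for $|i-j|>k$. Its $(i,i+k)$ entry is the divided difference $f[\lambda_i,\dots,\lambda_{i+k}]$, as one checks on monomials. The values $f(\lambda_1),\dots,f(\lambda_s)$ are arbitrary, so these $s-k$ divided differences are arbitrary too. By induction on $k$, the span contains every symmetric matrix supported on $|i-j|\le k$. □

LEMMA 5.8 *If $A$ is good, then $\rho(K_A)\ge s$. Among good tuples, $A$ is determined by $A_1$, $A_2$ and the set $K_A\subseteq\mathbb R^d$.*

PROOF. By (G2), the form $\det(x_0I+A(x))$ is irreducible. Since $s\ge2$, the polynomial $p_A(x):=\det(I+A(x))$ is irreducible of degree $s$. It vanishes on the boundary of the compact set $K_A$, which has dimension $d-1$. The common real zeros of two coprime polynomials form a set of dimension at most $d-2$. Hence $p_A$ divides every polynomial vanishing on this boundary.

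The determinant on a model of order $r$ isomorphic to $K_A$ gives such a polynomial, nonzero and of degree at most $r$. So $r\ge s$.

Since $p_A(0)=1$, the same divisibility shows that $K_A$ determines $p_A$. It therefore determines the eigenvalues of $A(x)$, and so the polynomials $\operatorname{Tr}(A(x)^{k+1})$. Differentiating in $x_i$ at $(x_1,x_2,0,\dots,0)$ yields the numbers $\operatorname{Tr}\big(A_i(x_1A_1+x_2A_2)^k\big)$. Given $A_1$ and $A_2$, these determine $A_i$ by (G3). □

PROOF OF THEOREM 5.1 (ii). By Lemmas 5.7 and 5.8, almost every tuple is good, has $K_A$ compact, and satisfies $\rho(K_A)\ge s$. Fix $r$ such that the good tuples with $\rho(K_A)=r$ do not form a null set, and put $g:=\binom{r+1}2-d$. We must bound $r$ from below.

Let $\Theta$ be the set of pairs $(v,R)$, where $v$ is a list of $g$ unit vectors of $\mathbb R^r$ with $\dim Q(v)=d$, and $R$ is an affine bijection from $\mathbb R^d$ onto $I+Q(v)$. It is semialgebraic, of dimension at most $g(r-1)+d^2+d$. Let $\Omega$ be the set of triples $(A,v,R)$ with $A$ good, $(v,R)\in\Theta$ and
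$$K_A=\{x\mid R(x)\succeq0\}.$$
It is semialgebraic by the Tarski–Seidenberg theorem.

By Lemma 2.2 (ii), the projection of $\Omega$ on $A$ contains every good tuple with $\rho(K_A)=r$. So $\dim\Omega\ge d(N-1)$. By Lemma 5.8, the projection of $\Omega$ on $(A_1,A_2,v,R)$ is injective. Therefore
$$d(N-1)\le2(N-1)+g(r-1)+d^2+d.$$
Since $c=N-d$ and $g(r-1)\le r^3/2$, this gives
$$2cd\le r^3+4d+4(N-1)\le r^3+8s^2\le(r+2s^{2/3})^3.\qquad\square$$

### 5.3 The smallest universal elliptope

COROLLARY 5.9 *The least $n$ such that every compact spectrahedron of size $s$ is isomorphic to a face of $\mathcal E_{n\times n}$ is*
$$\tfrac18\,s^{8/3}+O(s^{7/3}).$$

PROOF. Subject to $c+d=N$, the maximum of $(2cd)^{1/3}$ is attained at $d=\lfloor N/2\rfloor$ and equals $\frac12s^{4/3}+O(s^{1/3})$. By Theorem 5.1, the largest value of $\rho$ on compact spectrahedra of size $s$ is $\frac12s^{4/3}+O(s)$. Now apply Proposition 2.3, noting that $d\le s^2$. □

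In the same way, if $cd/s^3\to\infty$, then for almost every tuple of trace zero the least $n$ for which $K_A$ is a face of $\mathcal E_{n\times n}$ is $(1+o(1))(c^2d^2/2)^{1/3}$.

REMARK 5.10 Every face of $\mathcal E_{n\times n}$ is exposed [LP95]. So the faces are precisely the sets of optimum solutions of the max-cut relaxation on $n$ nodes with real weights of arbitrary sign. Theorem 4.1 and Corollary 5.9 thus give the number of nodes needed to prescribe this set up to isomorphism. □

When $d\ge2$ and $cd=O(s^3)$, Theorem 5.1 shows that $\rho(K_A)$ has order $s$ for almost every tuple, but it does not give the constant.

QUESTION 5.11 *What is the asymptotic value of $\rho(K_A)/s$ for a generic tuple when $d$ is proportional to $s$?*
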